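# The Exact Price of One Ranking in Search Result Diversification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to rank the results of an ambiguous query without knowing how many of them the user will read. In the model of Agrawal, Gollapudi, Halverson, and Ieong, the best set of $k$ documents is NP-hard to find, and the best sets for different $k$ need not be nested. We ask for the infimum *stretch* $\sigma$ such that, on every instance and for all sufficiently large $k$, the top $\sigma k$ results of one ranking leave no more users dissatisfied than the optimal $k$ documents. Suppose no document satisfies an intent with probability above $v$, and let $\lambda(v)=\frac1v\ln\frac1{1-v}$. We prove that the answer is exactly $\min\{4,e\lambda(v)\}$. For polynomial-time algorithms it is exactly $e\lambda(v)$, unless P = NP. Hence for $v\le 0.563$, a deterministic polynomial-time algorithm achieves the best worst-case stretch of any method, efficient or not. We also show that the greedy algorithm IA-SELECT has unbounded stretch for every $v>0$.

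**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Result diversification, resource augmentation, online bidding

## 1. INTRODUCTION

A search engine that receives the query **Mercury** does not know whether the user means the planet, the metal, or the singer. It also does not know whether the user will read three results or thirty. One list has to serve all of these people.

When documents succeed independently, sorting them by their probability of success is optimal at every cutoff, as in the probability ranking principle [19]. Agrawal et al. [3] studied what happens when success depends on a hidden intent, with the aim of minimizing the risk that the user finds nothing useful. Their greedy algorithm, IA-SELECT, is optimal at every cutoff if each document serves only one intent. If documents serve several, the problem is NP-hard, and there may be no ordering that is optimal at all cutoffs. Their guarantee in that case is a $1-1/e$ fraction of the optimal probability of success. This says little about risk: it allows 37% of users to be dissatisfied when the optimum dissatisfies 1%.

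We insist on the optimal risk and ask how much further the user must read. A ranking has *stretch* $\sigma$ if its top $\sigma k$ results are at least as good as the best $k$ documents, for all large $k$. We determine the optimal worst-case stretch in terms of one parameter, an upper bound $v$ on the probability that a document satisfies an intent. We make no assumption on the number of intents, their distribution, or how documents overlap.

With $\lambda(v)=\frac1v\ln\frac1{1-v}$, the optimal stretch is $\min\{4,e\lambda(v)\}$, and the optimal stretch in polynomial time is $e\lambda(v)$ unless P = NP. There is a sharp transition at $v^*\approx0.5638$, where $e\lambda(v^*)=4$. Above $v^*$, the best worst-case strategy concatenates optimal sets of doubling sizes, and no efficient algorithm matches it unless P = NP. Below $v^*$, the best strategy blends fractional solutions of many sizes, and it runs in polynomial time. In that range, NP-hardness adds nothing to the worst-case price of using a single list. The range includes $v=1/2$, the value commonly used with $\alpha$-NDCG [9].

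The algorithm rests on the convexity of a natural relaxation of the risk. Its main step is a deterministic rounding that meets the targets for all cutoffs with no loss in risk. The lower bounds come from solving a bidding game in which bids may be bought in part and in any interleaved order. We also show that IA-SELECT can need $\Omega(k\log k)$ results to match the optimal $k$.

## 2. RELATED WORK

Most guarantees for diversification concern the probability of success at an unchanged cutoff. The factor $1-1/e$ comes from submodularity [17] and is optimal for coverage in polynomial time unless P = NP [13]. When all qualities are $0$ or $v$ and the cutoff is known, the tight ratio is $(1-e^{-v})/v$; see Dudycz et al. [10] and Barman, Fawzi, and Fermé [5]. Bansal et al. [4] and Abboud et al. [1] give approximation schemes for a logarithmically discounted objective. Liu, Chen, and Yan [16] study ideal rankings for novelty metrics with and without overlap among intents. None of these results matches the optimum on general instances. Byrka, Skowron, and Sornat [7] study related minimization objectives, and prove inapproximability for some geometric weights.

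Bienkowski et al. [6] ask for one ordering that approximates a monotone submodular function at every cardinality. Without limits on computation, they place the best factor between 1.25 and 1.373. They relax the value and keep the cutoff, while we do the reverse.

The closest work is that of Chrobak, Kenyon, Noga, and Young [8], who study our notion of stretch for $k$-medians under the name *size-competitiveness*. Through online bidding, they show that the optimal ratio is 4, or $e$ if only the expected size is bounded. Their polynomial-time ratio is logarithmic, as is the greedy bound for submodular cover [20]. We borrow from [8] the doubling argument, the use of randomized bidding as a fractional strategy, and the idea of a layered hard instance. In their game a bid is worthless until it is complete. In ours, part of a bid has value, and this produces the transition at $v^*$.

Several other tools have precedents. Exponential relaxations that make coverage objectives tractable appear in Dughmi, Roughgarden, and Yan [11]. Our rounding combines pessimistic estimators [18] with the idea of overriding influential coordinates, which is used by Etesami, Mahloujifar, and Mahmoody [12]. Our hardness proof starts from a theorem of Feige, Lovász, and Tetali [14].

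## 3. THE SINGLE RANKING PROBLEM

We first define stretch and state the main theorem. We then develop the algorithm. Proofs appear in the Appendix.

### 3.1 Preliminaries

We use the model of [3] and suppress the query. An instance has a set $D$ of $n$ documents, a finite set of categories $c$ with probabilities $P(c)>0$, and qualities $V(d|c)\in[0,1]$. All numbers are rational. Given the category, documents satisfy the user independently, so the *risk* of a set $S$ is

$$R(S)=\sum_c P(c)\prod_{d\in S}\bigl(1-V(d|c)\bigr).$$

The problem DIVERSIFY($k$) of [3] asks for a set attaining $\mathrm{OPT}_k=\min_{|S|\le k}R(S)$.

For a ranking $\pi$, let $\pi[t]$ be the set of its first $\lfloor t\rfloor$ documents, or all of $D$ if $t\ge n$. The function $\lambda(v)=\frac1v\ln\frac1{1-v}$ is increasing. We set $\lambda(0)=1$ and $\lambda(1)=\infty$.

### 3.2 Problem Formulation

Take two equally likely categories and three documents with qualities $(0.3,0.3)$, $(0.5,0)$, and $(0,0.5)$. The first document is the best singleton, with risk $0.7$. The other two form the only best pair, with risk $0.5$. So even with moderate qualities, no ranking is optimal at both cutoffs.

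**DEFINITION 1 (STRETCH).** *A ranking $\pi$ has stretch $\sigma$ from $k_0$ on if $R(\pi[\sigma k])\le \mathrm{OPT}_k$ for every integer $k\ge k_0$.*

*Let $\sigma^*(v)$ be the infimum of all $\sigma$ for which there is a $k_0$ such that every instance with qualities at most $v$ has such a ranking. Let $\sigma_{\rm poly}(v)$ be the same infimum when the ranking must be found by a deterministic polynomial-time algorithm.*

Equivalently, for each $k\ge k_0$, a user of $\pi$ is no more likely to be unsatisfied after $\sigma k$ results than a user of any other ranking is after $k$ results.

**THEOREM 1.** *For every $v\in(0,1]$,*
$$\sigma^*(v)=\min\{4,\ e\lambda(v)\}.$$
*Moreover, $\sigma_{\rm poly}(v)\le e\lambda(v)$, with equality unless P = NP.*

**Table 1: Optimal stretch (the first two rows assume P ≠ NP)**

| Quality bound $v$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
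| Known cutoff, polynomial time | 1.05 | 1.15 | 1.39 | 1.85 | 2.56 | ∞ |
| One ranking, polynomial time | 2.86 | 3.13 | 3.77 | 5.02 | 6.95 | ∞ |
| One ranking, unlimited time | 2.86 | 3.13 | 3.77 | 4 | 4 | 4 |

The bound $\sigma^*(v)\le4$ is the doubling argument of [8]. List optimal sets of sizes $1,2,4,\ldots$ in turn, skipping repeated documents. An optimal set for some size at least $k$ is then complete within $4k$ positions. The rest of Theorem 1 follows from Theorems 3 and 5 below.

### 3.3 Convexity

For the rest of this section, all qualities are below 1. Put $\lambda_d=\lambda(\max_c V(d|c))$ and $\lambda_{\max}=\max_d\lambda_d$. We extend the risk to $[0,1]^D$ in two ways:

$$F(y)=\sum_cP(c)\prod_d\bigl(1-y_dV(d|c)\bigr),\qquad G(x)=\sum_cP(c)\prod_d\bigl(1-V(d|c)\bigr)^{x_d}.$$

Both agree with $R$ on indicator vectors, and both are nonincreasing in each coordinate. The function $F$ is the expected risk under independent sampling, so it is suited to rounding. The function $G$ is convex, so it can be minimized. Passing from $G$ to $F$ costs only extra documents.

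**LEMMA 1.** *If $x,y\in[0,1]^D$ and $y_d\ge\min\{1,\lambda_dx_d\}$ for all $d$, then $F(y)\le G(x)$.*

This already handles a known cutoff.

**THEOREM 2.** *Suppose all qualities are at most $v<1$. Given $k$, a set of at most $\lceil\lambda(v)k\rceil$ documents with risk at most $\mathrm{OPT}_k$ can be found in polynomial time. So can a ranking with stretch $4\lambda(v)$ from $k_0=1$ on.*

### 3.4 An Algorithm for All Cutoffs

By convexity, an average of fractional solutions for budgets above $k$ is at least as good as the optimum for $k$. Suppose we take a share $db/b$ of the solution for each budget $b$. The shares between $k$ and $ek$ add up to one, and all the shares up to $ek$ have total size $ek$. Our algorithm is a discrete version of this plan.

Move documents whose qualities are all zero to the end of the ranking, and remove them from $D$. Choose rationals $\ell_d\in[\lambda_d,\lambda_d+1/n]$. Write $\ell(x)=\sum_d\ell_dx_d$ and $\ell(S)=\sum_{d\in S}\ell_d$, and define

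$$\delta(b)=\min\{G(x):x\in[0,1]^D,\ \ell(x)\le b\}.$$

The function $\delta$ is convex and nonincreasing, and $\delta(\ell(S))\le R(S)$.

Let $J$ be the number of integers $j\ge1$ with $j^4+4\le\ell(D)$. Let $h(j)$ be the least $h\ge j$ with $\sum_{i=j}^h4/i\ge1$. If $J=0$, only the last step below is executed.

---

**Algorithm 1** IA-BLEND

**Input** $D$, $P(c)$, $V(d|c)$  **Output** a ranking of $D$

1. For $i=1,\ldots,h(J)$, find $x^i\in[0,1]^D$ with $\ell(x^i)\le i^4+4$ and $G(x^i)\le\delta(i^4+3)$.
2. For $j=1,\ldots,J$, find a rational target $\tau_j\in[\delta(j^4+2),\,\delta(j^4+1)]$, and set
$$y^j_d=\min\Bigl\{1,\ \ell_d\sum_{i\le h(j)}\frac4i\,x^i_d\Bigr\}.$$
3. Round $y^1,\ldots,y^J$ to sets $S_1,\ldots,S_J$ by Lemma 3.
4. List $S_1,\ldots,S_J$ in turn, skipping repeats, and then the remaining documents.

---

### 3.5 Analysis of IA-BLEND

Let $\mu_j=\sum_dy^j_d$ be the size of the $j$th fractional solution, and let $s_j=\tau_j-F(y^j)$ be its *slack*. The slack may be tiny. What matters is that no small set can have much more.

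**LEMMA 2.** *Steps 1 and 2 take polynomial time, and $y^1\le\cdots\le y^J$. For each $j$:*

1. *$\mu_j\le ej^4+O(j^3)$;*
2. *$s_j>0$;*
3. *$\tau_j-R(S)\le(1+\ell(S))\,s_j$ for every $S\subseteq D$.*

Independent sampling would meet each target only in expectation. We meet all of them with certainty by adding a few *repair* documents. A document is used for repair only if it is influential relative to the current slack.

**LEMMA 3.** *Let $y^1\le\cdots\le y^J$ be rational vectors in $[0,1]^D$, let $\tau_j>F(y^j)$ be rational, and put $\beta_j=1/j^2$. In deterministic polynomial time one can find sets $X_1\subseteq\cdots\subseteq X_J$ and $E_1,\ldots,E_J$ such that $S_j=X_j\cup E_j$ satisfies $R(S_j)<\tau_j$ and*

$$(1+\beta_j)^{|X_j|}\le4j^2e^{\beta_j\mu_j},\qquad(1+\beta_j)^{|E_j|}\le4j^2e^{\beta_j^2\mu_j}\,\frac{\tau_j-R(S_j)}{s_j}.$$

Together, the two lemmas keep the repair sets small.

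**THEOREM 3.** *Suppose all qualities are below 1. IA-BLEND runs in deterministic polynomial time. For every nonempty $O\subseteq D$, with $\Lambda=\sum_{d\in O}\lambda_d$, its ranking satisfies*

$$R\Bigl(\pi\bigl[e\Lambda+C_0\Lambda^{3/4}\ln(2\Lambda\lambda_{\max})\bigr]\Bigr)\le R(O),$$

*where $C_0$ is an absolute constant.*

If all qualities are at most $v<1$, an optimal set of size $k$ has $\Lambda\le\lambda(v)k$. Hence $\sigma_{\rm poly}(v)\le e\lambda(v)$. Note that the leading term in Theorem 3 depends only on the documents of $O$.

## 4. LOWER BOUNDS

We first solve an abstract bidding game. We then build instances on which any good ranking must play it.

### 4.1 Bidding with Partial Bids

There are blocks $i=1,\ldots,J$, and block $i$ has size $i$. A *schedule* consists of continuous, piecewise linear, nondecreasing functions $y_i(t)$ with $y_i(0)=0$ and $\sum_i i\,y_i'(t)\le1$. Here $y_i(t)$ is the amount of block $i$ bought by time $t$, as a multiple of its size. It takes values in an interval $I$, which is either $[0,1]$ or $[0,\infty)$.

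Buying an amount $y$ earns credit $\zeta(y)$. We assume that $\zeta$ is convex and strictly increasing on $I$, with $\zeta(0)=0$ and $\zeta(y)\le y$. Define

$$\Gamma(\zeta)=\inf_{y\in I,\ y>0}\ \frac{y}{\zeta(y)}\,\bigl(1+\zeta(y)\bigr)^{1+1/\zeta(y)}.$$

**LEMMA 4.** *Let $0<\varepsilon\le1/2$ and $1\le\sigma<(1-\varepsilon)\Gamma(\zeta)$. For large enough $J$, no schedule satisfies*

$$\sum_{i\ge j}\zeta\bigl(y_i(\sigma j)\bigr)\ge1-\varepsilon\qquad\text{for all }j=1,\ldots,J.$$

We need two credit functions. The first arises from a block of documents that do not overlap. The second arises when such a block is hidden inside a hard coverage instance.

**LEMMA 5.** *Let $0<v<1$.*

1. *For $\zeta_1(y)=\ln(1-vy)/\ln(1-v)$ on $[0,1]$, we have $\Gamma(\zeta_1)=\min\{4,e\lambda(v)\}$.*
2. *For $\zeta_2(y)=y/\lambda(v)$ on $[0,\infty)$, we have $\Gamma(\zeta_2)=e\lambda(v)$.*

In part 1, the infimum lies at an end of the interval. One should buy either whole blocks or vanishingly small parts of them. This is the transition in Theorem 1.

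### 4.2 Layered Instances

Fix a rational $v\in(0,1)$ and integers $J\ge1$, $M\ge2$, and $K\ge1$. Put $\theta=1-v$. For each $i\le J$, take a set system $(U_i,D_i)$ in which every set has exactly $|U_i|/(iK)$ elements. Call the system *perfect* if $iK$ of its sets partition $U_i$. The documents are the members of the disjoint union of $D_1,\ldots,D_J$.

Define

$$L_j=M^{J-j+1},\qquad H_j=L_1+\cdots+L_j,\qquad H_0=0,\qquad L_{ji}=H_i-H_{j-1}\quad(i\ge j).$$

The categories are divided into $J$ classes. A category of class $j$ consists of one sequence in $U_i^{L_{ji}}$ for each $i\ge j$. Class $j$ has total probability $\theta^{H_{j-1}}/W$, spread uniformly over its categories, where $W$ is the normalizing constant.

A document $d\in D_i$ has quality $v$ for a category of class $j$ if $i\ge j$ and $d$ contains a term of the category's sequence for $i$. All other qualities are zero.

For a set $S$ of documents, define $m_i(S)\ge0$ by

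$$\theta^{m_i(S)}=\frac1{|U_i|}\sum_{u\in U_i}\theta^{\,|\{d\in S\cap D_i\,:\,u\in d\}|}.$$

Finally, let $r_j=2J\theta^{H_j}/W$.

**LEMMA 6.** *Fix $v$, $J$, $\varepsilon>0$, and $C\ge1$. If $M$ is large enough, and then $K$ is large enough, the following hold for all $j\le J$.*

1. *If system $j$ is perfect, then $\mathrm{OPT}_{jK}\le r_j$.*
2. *If $R(S)\le Cr_j$, then $\sum_{i\ge j}m_i(S)\ge1-\varepsilon$.*

### 4.3 Optimality of the Bounds

For the computational bounds we use the following form of the hardness of coverage. Feige, Lovász, and Tetali state it for regular uniform hypergraphs, building on [13].

**THEOREM 4 ([14]).** *Fix $\gamma,\eta>0$. Given an integer $K$ and a set system over $U$ whose sets all have size $|U|/K$, it is NP-hard to distinguish the following cases.*

- *YES: some $K$ sets cover $U$.*
- *NO: for every $x\le\gamma K$, any $x$ sets leave at least a fraction $(1-1/K)^x-\eta$ of $U$ uncovered.*

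Our lower bounds hold even if the risk may exceed the optimum by any constant factor.

**THEOREM 5.** *Fix $v\in(0,1]$, $C\ge1$, and $k_0$, and consider instances with qualities at most $v$.*

1. *If $\sigma<\min\{4,e\lambda(v)\}$, there is an instance on which every ranking, even a random one, has $\mathbb E\,R(\pi[\sigma k])>C\cdot\mathrm{OPT}_k$ for some $k\ge k_0$.*
2. *If $\sigma<e\lambda(v)$, no deterministic polynomial-time algorithm guarantees $R(\pi[\sigma k])\le C\cdot\mathrm{OPT}_k$ for all $k\ge k_0$, unless P = NP.*
3. *If $\sigma<\lambda(v)$, no deterministic polynomial-time algorithm, given $k\ge k_0$, always finds at most $\sigma k$ documents with risk at most $C\cdot\mathrm{OPT}_k$, unless P = NP.*

Parts 1 and 2 complete the proof of Theorem 1. Part 3 shows that the factor $\lambda(v)$ in Theorem 2 is optimal. In polynomial time, therefore, not knowing the cutoff costs exactly a factor of $e$, assuming P ≠ NP and $v<1$.

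## 5. COMPARISON WITH IA-SELECT

IA-SELECT repeatedly appends the candidate document that lowers the risk the most. It can be drawn into serving the intents one at a time, although other documents would serve them all together.

**THEOREM 6.** *Fix a rational $v\in(0,1]$. For every large enough $k$, there is an instance with $O(\log k)$ categories and qualities at most $v$ on which the ranking $\pi$ of IA-SELECT satisfies*

$$R\bigl(\pi[\tfrac1{40}k\log_2k]\bigr)\ge e^{v\sqrt k/3}\,\mathrm{OPT}_k.$$

Thus IA-SELECT has no constant stretch at any positive quality bound.

## 6. CONCLUSIONS

We determined how far a user must read in a single diversified list to do as well as with the optimal set for any large cutoff. For qualities at most $v$, the worst-case factor is $\min\{4,e\lambda(v)\}$. In polynomial time it is $e\lambda(v)$, unless P = NP.

These constants are asymptotic in $k$. For cutoffs the size of a results page, our explicit polynomial-time guarantee is the weaker factor $4\lambda(v)$. The instances in our lower bounds also have very skewed intent distributions, and those of Section 4 have many categories. The optimal stretch for short lists and for a fixed number of categories remains open.

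## APPENDIX

## A. PROOFS FOR SECTION 3

We use the ellipsoid method [15] in the following form. The convex function $G$ can be minimized over the unit cube with one linear constraint, to additive error $2^{-p}$, in time polynomial in $p$ and the input length.

**PROOF OF LEMMA 1.** We compare the two products factor by factor. Write $V=V(d|c)$. If $y_d=1$, then $1-y_dV\le(1-V)^{x_d}$ because $x_d\le1$. Otherwise $y_d\ge\lambda_dx_d\ge\lambda(V)x_d$, and so

$$1-y_dV\le e^{-\lambda(V)Vx_d}=(1-V)^{x_d}.\qquad\square$$

**PROOF OF THEOREM 2.** We may take $v$ to be the largest quality. Write $\lambda=\lambda(v)$. All values $R(S)$ are multiples of $1/Q$ for an integer $Q$ of polynomial bit length.

Find $x$ with $\sum_dx_d\le k$ and $G(x)\le\mathrm{OPT}_k+1/(2Q)$. Round each number $\min\{1,\lambda x_d\}$ down to a nearby rational $y_d$. By Lemma 1, polynomial precision gives $F(y)<\mathrm{OPT}_k+1/Q$. Also $\sum_dy_d\le\lambda k$.

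Now apply pipage rounding [2]. The function $F$ is multilinear with nonnegative mixed second derivatives. It is therefore concave along any line that raises one coordinate and lowers another by the same amount. While two coordinates are fractional, move to the better end of this segment in the cube. This does not increase $F$, and it makes one of the coordinates integral. Round up the last fractional coordinate. The resulting set has at most $\lceil\lambda k\rceil$ documents and risk below $\mathrm{OPT}_k+1/Q$, hence at most $\mathrm{OPT}_k$.

For the ranking, compute these sets for all $k\le n$. For $b=1,2,4,\ldots$, append the one of least risk among those of size at most $b$, if there is one. Given $k$, the least power of two $b\ge\lambda k$ yields risk at most $\mathrm{OPT}_k$ within $2b\le4\lambda k$ positions. $\square$

**PROOF OF LEMMA 2.** Since $\lambda(v)\le1+\ln\frac1{1-v}$, both $\ell(D)$ and $J$ are polynomially bounded. Each remaining document $d$ has a category $c$ with $V(d|c)>0$. Throughout the cube,

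$$-\frac{\partial G}{\partial x_d}\ge P(c)V(d|c)\prod_{d'}\bigl(1-V(d'|c)\bigr)\ge2^{-\mathrm{poly}}.$$

Hence $\delta(b)-\delta(b')\ge(b'-b)2^{-\mathrm{poly}}$ whenever $b<b'\le\ell(D)$. Polynomial precision therefore suffices to find $\tau_j$, and to find $x^i$ when $i^4+4\le\ell(D)$. For larger $i$, take $x^i$ to be the all-ones vector.

The function $h$ is nondecreasing, so the vectors $y^j$ are nondecreasing.

(1) Since $\sum_{i=j}^h1/i\ge\ln((h+1)/j)$, we have $h(j)\le e^{1/4}j$. Thus

$$\mu_j\le\sum_{i\le h(j)}\frac4i(i^4+4)\le ej^4+O(j^3).$$

(2) Let $\bar x$ be the average of $x^j,\ldots,x^{h(j)}$ with weights proportional to $4/i$. By the definition of $h(j)$, the normalized weights are at most $4/i$. Hence $y^j_d\ge\min\{1,\lambda_d\bar x_d\}$. Lemma 1 and convexity give

$$F(y^j)\le G(\bar x)\le\delta(j^4+3).$$

Write $\tau_j=\delta(b)$ with $b\in[j^4+1,j^4+2]$. Then $b+1\le j^4+3\le\ell(D)$, so

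$$s_j\ge\delta(b)-\delta(b+1)>0.$$

(3) We have $R(S)\ge\delta(\ell(S))\ge\delta(b+1+\ell(S))$. By the convexity of $\delta$,

$$\tau_j-R(S)\le(1+\ell(S))\bigl(\delta(b)-\delta(b+1)\bigr)\le(1+\ell(S))s_j.\qquad\square$$

**PROOF OF LEMMA 3.** Start with all $X_j$ and $E_j$ empty. For each $j$, keep a vector $w^j$, initially $y^j$, and its current slack $\hat s_j=\tau_j-F(w^j)$. We process the documents one at a time.

To process $d$, choose a level $t\in\{1,\ldots,J,\infty\}$ and add $d$ to $X_j$ for all $j\ge t$. Let $\Delta_j\ge0$ be the value of $F$ at $w^j$ with coordinate $d$ set to 0, minus its value with that coordinate set to 1. Put $u_j=\Delta_j/\hat s_j$. Then, for each $j$:

- If $u_j\ge\beta_j$, set $w^j_d=1$, and add $d$ to $E_j$ unless $d\in X_j$.
- If $u_j<\beta_j$, set $w^j_d=1$ if $d\in X_j$, and $w^j_d=0$ otherwise.

Write $y=y^j_d$, $u=u_j$, and $\beta=\beta_j$. By multilinearity, setting the coordinate to 1 multiplies the slack by $1+(1-y)u$. Setting it to 0 multiplies the slack by $1-yu$, and this happens only when $u<1$. So every slack stays positive. At the end, $w^j$ is the indicator vector of $S_j$, and hence $R(S_j)<\tau_j$.

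It remains to choose the levels. With products taken over the documents processed so far, let

$$A_j=\frac{(1+\beta_j)^{|X_j|}}{\prod_d(1+\beta_jy^j_d)},\qquad B_j=\frac{(1+\beta_j)^{|E_j|}}{\prod_d(1+\beta_j^2y^j_d)}\cdot\frac{s_j}{\hat s_j},\qquad\Phi=\sum_j\frac{A_j+B_j}{4j^2}.$$

Initially $\Phi\le\pi^2/12<1$.

Suppose the level of $d$ is drawn at random with $\Pr[t\le j]=y^j_d$. This is possible because the $y^j$ are nondecreasing. Then $A_j$ is unchanged in expectation. For $B_j$, consider the expected factor by which $(1+\beta)^{|E_j|}/\hat s_j$ changes. If $u\ge\beta$, it is

$$\frac{1+(1-y)\beta}{1+(1-y)u}\le1.$$

If $u<\beta$, it is

$$\frac y{1+(1-y)u}+\frac{1-y}{1-yu}=1+\frac{y(1-y)u^2}{(1+(1-y)u)(1-yu)}\le1+\beta^2y.$$

So $B_j$ does not increase in expectation. It follows that some level does not increase $\Phi$. We find one by trying all $J+1$ levels in exact rational arithmetic.

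At the end, $A_j\le4j^2$ and $B_j\le4j^2$. The stated bounds follow from $1+x\le e^x$. $\square$

**PROOF OF THEOREM 3.** Take logarithms in Lemma 3 and use $\ln(1+\beta)\ge\beta/(1+\beta)$. With Lemma 2(1), this gives

$$|X_j|\le(1+j^{-2})\bigl(\mu_j+j^2\ln(4j^2)\bigr)\le ej^4+O(j^3).$$

We have $\beta_j^2\mu_j=O(1)$, and

$$1+\ell(S_j)\le2\lambda_{\max}(1+|X_j|)(1+|E_j|).$$

The second bound of Lemma 3, together with Lemma 2(3), now gives

$$|E_j|\le O\bigl(j^2\ln(2j\lambda_{\max})\bigr)+2j^2\ln(1+|E_j|).$$

The last term is at most $|E_j|/2+2j^2\ln(4j^2)$. Therefore $|E_j|=O(j^2\ln(2j\lambda_{\max}))$. Since the sets $X_j$ are nested,

$$|S_1\cup\cdots\cup S_j|\le|X_j|+\sum_{i\le j}|E_i|\le ej^4+O\bigl(j^3\ln(2j\lambda_{\max})\bigr).\tag{1}$$

We may assume that $O$ contains no removed document, since such documents do not affect the risk. Let $j=\lceil\Lambda^{1/4}\rceil$, so that $j^4=\Lambda+O(\Lambda^{3/4})$.

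If $j\le J$, then $\ell(O)\le j^4+1$, and

$$R(S_j)<\tau_j\le\delta(j^4+1)\le R(O).$$

By (1), the stated prefix contains $S_j$.

If $j>J$, then $|D|\le\ell(D)<j^4+4$, and the stated prefix contains all of $D$. $\square$

## B. PROOFS FOR SECTION 4

**PROOF OF LEMMA 4.** Replace $\zeta$ by $\zeta/(1-\varepsilon)$. The required credit becomes 1, and now $\zeta(y)\le2y$. Since $(1+z)^{1+1/z}$ increases with $z$, the new value $\Gamma$ of the infimum is at least $(1-\varepsilon)$ times the old one. So $\Gamma>\sigma$.

Suppose a schedule meets all $J$ constraints. We consider times $0\le t\le T=\sigma J$. Say that block $i$ *expires* at $t_i=\sigma(i+1)$ and is *alive* before then. At time $\sigma j$, the alive blocks are exactly those with $i\ge j$. Put

$$Y_i=y_i(\min\{t_i,T\}),\qquad z_i=\zeta(Y_i).$$

Blocks with $Y_i=0$ contribute nothing, and we omit them from all sums.

*Linearizing the credit.* For an alive block, let $n_i(t)=z_iy_i(t)/Y_i$. By convexity, $n_i(t)\ge\zeta(y_i(t))$. Let $N(t)$ be the sum of $n_i(t)$ over alive blocks. Then $N(\sigma j)\ge1$ for all $j\le J$. In particular, $N\ge1$ just after each expiry.

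*A potential.* Define

$$\Psi(t)=N(t)\ln N(t)+\sum_{i\text{ alive}}n_i(t)\ln\frac{t_i}t,$$

with $0\ln0=0$. Then $\Psi(t)\to0$ as $t\to0$, and $\Psi(T)\ge0$.

Let $p_i=i\,y_i'$ and $\nu_i=z_i/(iY_i)$, so that $n_i'=p_i\nu_i$ and $\sum_ip_i\le1$. Between expiries, wherever $N>0$ and the derivatives exist,

$$\begin{aligned}
\Psi'&=\sum_{i\text{ alive}}p_i\nu_i\Bigl(1+\ln\frac{Nt_i}t\Bigr)-\frac Nt\\
&\le\sum_{i\text{ alive}}p_i\nu_i\Bigl(1+\ln\frac N{\nu_it}-\frac N{\nu_it}+\ln(t_i\nu_i)\Bigr)\\
&\le\sum_{i\text{ alive}}n_i'\ln(t_i\nu_i).
\end{aligned}$$

The last step uses $1+\ln x\le x$. While $N=0$, nothing changes.

When block $i<J$ expires, its own term in $\Psi$ is zero, and $N$ falls by $z_i$ to a value of at least 1. By the convexity of $x\ln x$, the potential falls by at least $(1+z_i)\ln(1+z_i)$. Integrating up to $T$, we obtain

$$0\le\sum_{i\le J}z_i\ln\frac{\sigma(1+1/i)z_i}{Y_i}-\sum_{i<J}(1+z_i)\ln(1+z_i).$$

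The definition of $\Gamma$ gives $(1+z_i)\ln(1+z_i)\ge z_i\ln(\Gamma z_i/Y_i)$. Hence

$$\sum_{i\le J}z_i\ln\frac\Gamma{\sigma(1+1/i)}\le(1+z_J)\ln(1+z_J).\tag{2}$$

*The contradiction.* Every block has $z_i\le2Y_i\le2t_i/i\le4\sigma$. The logarithm on the left of (2) is at least $-\ln2$ for all $i$. It is at least $\frac12\ln(\Gamma/\sigma)>0$ for all $i$ beyond a constant. So (2) bounds $\sum_iz_i$ by a constant independent of $J$.

On the other hand, $\sum_ii\,y_i(\sigma j)\le\sigma j$. At time $\sigma j$, the blocks $i>4\sigma j$ therefore hold total credit at most $1/2$. It follows that

$$\sum_{j\le i\le4\sigma j}z_i\ge\frac12\qquad\text{for every }j\le J.$$

As $J$ grows, there are arbitrarily many disjoint ranges of this form. So $\sum_iz_i$ is unbounded, a contradiction. $\square$

**PROOF OF LEMMA 5.** The function $(1+z)^{1+1/z}$ is increasing and tends to $e$ as $z\to0$. This proves part 2.

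For part 1, let $a=\ln\frac1{1-v}$ and $z=\zeta_1(y)\in(0,1]$, so that $y=(1-e^{-az})/v$. The logarithm of the quantity to be minimized is

$$\psi(z)=\ln\frac{1-e^{-az}}{vz}+\Bigl(1+\frac1z\Bigr)\ln(1+z).$$

Let $B(u)=u/(e^u-1)$, which is strictly decreasing. Differentiating gives

$$z\psi'(z)=B(az)-B(\ln(1+z)).$$

So $\psi'(z)$ has the sign of $\ln(1+z)/z-a$, which decreases with $z$. Thus $\psi$ first rises and then falls, where either phase may be empty. Its infimum is the smaller of $\psi(0^+)=\ln(e\lambda(v))$ and $\psi(1)=\ln4$. $\square$

**PROOF OF LEMMA 6.** (1) Let $O$ be a partition of $U_j$ by $jK$ sets of $D_j$.

Consider a random category of class $j'\le j$. The terms of its sequence for $j$ fall in distinct sets of $O$, except with probability at most $H_J^2/K$. For large $K$, this is at most $\theta^{H_J}$. So the class contributes at most

$$\theta^{H_{j'-1}}\bigl(\theta^{L_{j'j}}+\theta^{H_J}\bigr)/W\le2\theta^{H_j}/W$$

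to $R(O)$. A class $j'>j$ contributes its total probability, which is at most $\theta^{H_j}/W$. Summing over the classes gives $R(O)\le r_j$.

(2) Consider a random category of class $j$. The number of documents of $S$ that serve it is at most the sum, over the terms of its sequences, of the number of documents of $S$ containing that term. The terms are independent and uniform. Therefore

$$R(S)\ge\frac{\theta^{H_{j-1}}}W\prod_{i\ge j}\theta^{L_{ji}m_i(S)}.$$

Let $a=\ln(1/\theta)$. If $R(S)\le Cr_j$, it follows that

$$\sum_{i\ge j}L_{ji}m_i(S)\ge L_j-\frac{\ln(2JC)}a.$$

We have $L_{ji}\le L_jM/(M-1)$ and $L_j\ge M$. So for large $M$,

$$\sum_{i\ge j}m_i(S)\ge\Bigl(1-\frac1M\Bigr)\Bigl(1-\frac{\ln(2JC)}{aM}\Bigr)\ge1-\varepsilon.\qquad\square$$

**PROOF OF THEOREM 5.** By lowering $v$ and raising $\sigma$ while preserving the strict inequality, we may assume that both are rational, with $v<1$ and $\sigma\ge1$. Write $\lambda=\lambda(v)$. We always take $K\ge k_0$.

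A ranking of a layered instance defines a schedule. At multiples $t$ of $1/K$, put

$$y_i(t)=\frac{|\pi[tK]\cap D_i|}{iK},$$

and interpolate linearly. Then $\sum_ii\,y_i'\le1$, and $y_i(\sigma j)\ge|\pi[\sigma jK]\cap D_i|/(iK)$.

*Part 1.* Choose $\varepsilon\le1/2$ with $\sigma<(1-\varepsilon)\Gamma(\zeta_1)$, which is possible by Lemma 5. Take $J$ from Lemma 4. Take $M$ and $K$ from Lemma 6, with $2JC$ in place of $C$.

Let $U_i$ have $iK$ elements, and let $D_i$ consist of its singletons. Every system is perfect. If $S$ contains a fraction $y$ of $D_i$, then $\theta^{m_i(S)}=1-vy$, so $m_i(S)=\zeta_1(y)$.

Suppose a random ranking has $\mathbb E\,R(\pi[\sigma jK])\le C\cdot\mathrm{OPT}_{jK}$ for all $j\le J$. By Lemma 6(1), Markov's inequality, and a union bound, some ranking has $R(\pi[\sigma jK])\le2JCr_j$ for all $j$. By Lemma 6(2), its schedule satisfies all the constraints of Lemma 4. This is a contradiction.

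*Part 2.* Choose $\varepsilon\le1/4$ with $\sigma<(1-2\varepsilon)e\lambda$. Take $J$ from Lemma 4, applied to $\zeta_2$ and $2\varepsilon$. Take $M$ from Lemma 6, and put

$$\eta=e^{-\sigma J}\bigl(1-\theta^{\varepsilon/J}\bigr).$$

Apply Theorem 4 with error $\eta/2$ and $\gamma=\ln(1/\eta)$. Inputs with bounded $K$ can be decided by enumeration, so we may assume that $K$ exceeds any given constant. In the NO case, any $x$ sets then leave a fraction at least $e^{-x/K}-\eta$ uncovered. For $x\le\gamma K$ this holds because $K$ is large. For larger $x$ it is trivial.

Let system $i$ consist of $i$ disjoint copies of the input. Since $J$ and $M$ are constants, the layered instance has polynomial size. Run the supposed algorithm, and accept if

$$R(\pi[\sigma jK])\le Cr_j\qquad\text{for all }j\le J.$$

In the YES case every system is perfect, so we accept by Lemma 6(1).

In the NO case, convexity shows that any $x$ sets of $D_i$ leave a fraction at least $e^{-x/(iK)}-\eta$ of $U_i$ uncovered. Let $S$ be one of the tested prefixes, and let $y=|S\cap D_i|/(iK)\le\sigma J$. Keep each set of $S\cap D_i$ independently with probability $v$. The expected uncovered fraction is exactly $\theta^{m_i(S)}$. By Jensen's inequality and the choice of $\eta$,

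$$\theta^{m_i(S)}\ge e^{-vy}-\eta\ge e^{-vy}\theta^{\varepsilon/J}.$$

Taking logarithms gives

$$m_i(S)\le y/\lambda+\varepsilon/J.\tag{3}$$

If we accepted, Lemma 6(2) and (3) would give $\sum_{i\ge j}\zeta_2(y_i(\sigma j))\ge1-2\varepsilon$ for all $j$. This contradicts Lemma 4. So the test decides an NP-hard problem.

*Part 3.* Choose $\varepsilon$ with $\sigma<(1-2\varepsilon)\lambda$, and use the same reduction with $J=1$ and $k=K$. In the YES case, the algorithm returns at most $\sigma K$ documents with risk at most $Cr_1$. In the NO case, Lemma 6(2) and (3) show that any such set would force $\sigma/\lambda\ge1-2\varepsilon$. So no such set exists. $\square$

## C. PROOF FOR SECTION 5

**PROOF OF THEOREM 6.** Let $J=\lfloor\frac12\log_2k\rfloor$. For $j\le J$, put

$$q_j=v2^{-j-1},\qquad w_j=(1-q_j)^{-k}.$$

Category $j$ has probability $w_j/W$, where $W=\sum_jw_j$.

There are $J$ types of documents, with $Jk$ copies of each. A document of type $i$ has quality $q_j$ for categories $j<i$, quality $2q_i$ for category $i$, and quality zero for categories $j>i$. Taking $k$ documents of type $J$ shows that $\mathrm{OPT}_k\le J/W$.

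At any stage, let $\rho_j\le w_j$ be $W$ times the current contribution of category $j$ to the risk. Up to the factor $1/W$, the gain of a document of type $i$ is

$$\sum_{j<i}q_j\rho_j+2q_i\rho_i.$$

The gain of any later type exceeds this by at most

$$-q_i\rho_i+2\sum_{j>i}q_jw_j\le q_i(2w_{i+1}-\rho_i).$$

So while type $i$ is available and $\rho_i>2w_{i+1}$, IA-SELECT chooses no type above $i$.

Let $T_i$ be the number of documents chosen before the first one of type at least $i$. We claim that $T_J\ge(J-1)k/16$. We may assume $T_J<Jk$, so that no type runs out before then.

Category $i$ is untouched by the first $T_i$ choices. Each later choice multiplies $\rho_i$ by at least $1-2q_i\ge e^{-4q_i}$. Hence, for $i<J$,

$$e^{-4q_i(T_{i+1}-T_i)}w_i\le2w_{i+1}.$$

We have $\ln(w_i/w_{i+1})\ge kq_i/2$. For large $k$, we also have $kq_i\ge v\sqrt k/2\ge4\ln2$. Therefore

$$T_{i+1}-T_i\ge\frac{kq_i/2-\ln2}{4q_i}\ge\frac k{16},$$

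which proves the claim.

For large $k$, the claim gives $T_J\ge\frac1{40}k\log_2k$. Category $J$ is untouched throughout this prefix, so the risk of the prefix is at least

$$\frac{w_J}W\ge\frac{e^{v\sqrt k/2}}J\,\mathrm{OPT}_k\ge e^{v\sqrt k/3}\,\mathrm{OPT}_k.\qquad\square$$
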